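# The Price of Few Bends in the Rectangle Escape Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Rectangle Escape Problem (REP) models PCB bus escape by sliding each of $n$ rectangles straight to the boundary of a region, minimizing the maximum density. We ask how much this restriction costs, and how quickly the loss is recovered when a rectangle may slide along a rectilinear route with $k$ bends. For every fixed $k\ge0$, the worst-case ratio between the optimal densities with $k$ bends and with unlimited bends is $\Theta(n^{1/(k+2)})$. The upper bound holds for arbitrary axis-parallel rectangles and is attained by a randomized polynomial-time algorithm. For growing $k$, the same formula holds up to polylogarithmic factors. If all rectangles have the same width and the same height, an average of $\Theta(\log n)$ bends per route is necessary and sufficient to guarantee a constant ratio. For squares of different sizes, a constant ratio can require routes with $n^{\Omega(1)}$ bends.**

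## I. Introduction

In the REP of Ma, Kong, Wong and Young [1], [2], each rectangle inside a region $R$ is extended to one side of $R$. The goal is to minimize the largest number of extended rectangles that share a point. A rectangle represents the pin cluster of a bus, and the density is a lower bound on the number of routing layers. They prove NP-completeness and give a 4-approximation.

Their guarantee compares one straight solution with another. The restriction to straight escapes rests on an observation about manual designs, and the later work that we know keeps it. This includes the $3/2$ inapproximability bound and the $(1+\epsilon)$-approximation for large density [3], the variant that maximizes the number of escaped rectangles [4], [5], and the study of restricted directions [3], [6]. At the other extreme, escaping single pins along unrestricted grid paths is a maximum flow problem [7]. Karp et al. [8] study routings with few turns for nets with prescribed terminals. We know of no earlier comparison between bend-limited and unrestricted rectangle escape.

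Let $OPT_k$ be the optimal density when each rectangle may turn $k$ times, and let $OPT_\infty$ be the optimum with no limit. We prove the following.

- For fixed $k$, the largest value of $OPT_k$ over instances with at most $n$ rectangles and $OPT_\infty=d$ is $\Theta\big(d\,(n/d)^{1/(k+2)}\big)$. For arbitrary $k$, this holds up to factors polylogarithmic in $n$ (Theorems 1 and 4). The lower bound instances have $OPT_{k+1}=d$, so one more bend can recover the whole loss.
- For rectangles of equal width and equal height, $O(\log n)$ bends per route give density $O(OPT_\infty+\log n)$. With $O(\log n)$ bends on average, the density is $O(OPT_\infty)$, and $o(\log n)$ bends on average do not suffice for this (Theorems 2 and 5).
- For disjoint squares of different sizes, $OPT_k/OPT_\infty$ can be $\Omega(\log n/\log(k+2))$ (Theorem 3).

The main tool is a *fence lemma*. It finds a small set of cells such that every rectangle that can escape while avoiding them, however many bends it uses, also has a cheap $k$-bend route. One fence serves all shapes and sizes.

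Several ingredients come from earlier work. For $k=0$, the fence is essentially the stabbing grid used in [4], [5]. Projection onto recursively chosen lines appears in [9], and recursion into both families of slabs appears in [10]. Our algorithm uses iterative reweighting [11] and randomized rounding [12]. The proof of Theorem 5 adapts the level-set argument associated with the boxing inequality [13].

Section II gives the model, Section III the lower bounds, and Section IV the upper bounds.

## II. Problem Definition

Coordinates are integers written in binary, so $R$ is a grid of unit *cells*, which may be arbitrarily fine. A *box* is a product of an interval of columns and an interval of rows. Its *border* consists of its first and last rows and columns.

A *position* of a rectangle $r$ is an integer translate of $r$ inside $R$. A *leg* slides a position horizontally or vertically, possibly by distance zero. It *sweeps* the smallest box containing its two end positions. A *route* is a nonempty sequence of consecutive legs from $r$ to a position that meets the border of $R$. A route with $j+1$ legs has $j$ *bends*, and a *$k$-bend route* has at most $k$ bends.

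Thus a bus occupies its height when moving horizontally and its width when moving vertically, as in the projection rectangles of [1]. A route *covers* the union of its swept boxes. The *density* of a cell is the number of routes covering it.

**$k$-BEND REP**
INSTANCE: A box $R$, a multiset $S$ of $n$ boxes inside $R$, and an integer $k\ge0$.
QUESTION: Choose a $k$-bend route for each member of $S$ so that the maximum density is as small as possible.

The optimum is $OPT_k$, and $OPT_0$ is the optimum of the original REP. We may delete redundant zero legs, merge consecutive parallel legs, and stop at the first contact with the border. None of these operations adds a bend or a covered cell. Logarithms have base 2.

## III. Proof of the Lower Bounds

### A. Unit Squares

Fix an integer $b\ge2$. We construct boxes $T_j$ holding $b^j$ unit squares. The *axis* of $T_j$ is horizontal for odd $j$ and vertical for even $j$. For $j\ge1$, the box $T_j$ has length $\ell_j$ along its axis and thickness $\ell_{j-1}$. Its squares have disjoint $j$-leg paths inside it. The last legs run up to the top row if $j$ is odd, and right to the last column if $j$ is even.

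1) $T_0$ is a single occupied cell, and $T_1$ is a row of $b$ such cells. Thus $\ell_0=1$ and $\ell_1=b$.
2) For odd $j$, add $b^j$ empty rows above $T_j$. Prolong the path whose end is $i$-th from the left to the $i$-th new row from the top, and turn it right to the last column. The paths remain disjoint. Stack $b$ copies of the result vertically to obtain $T_{j+1}$.
3) For even $j\ge2$, do the same with the two axes exchanged.

Since $\ell_{j+1}=b(\ell_{j-1}+b^j)$, induction gives $\ell_j\le2b^j$.

Let $\mathcal I(b,h,d)$ be $T_h$ surrounded by a frame one cell wide, with every square repeated $d$ times. Prolonging the last legs shows that $OPT_{h-1}=OPT_\infty=d$. Each square lies in a chain $B_0\subset B_1\subset\dots\subset B_h$, where $B_j$ is a copy of $T_j$.

*Theorem 1:* For all $k\ge0$ and $n\ge d\ge1$, some instance with at most $n$ unit squares has $OPT_{k+1}=OPT_\infty=d$ and
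$$OPT_k\ \ge\ \frac{d\,(n/d)^{1/(k+2)}}{8(k+2)}.$$

*Proof:* Let $h=k+2$ and $b=\lfloor(n/d)^{1/h}\rfloor\ge\frac12(n/d)^{1/h}$. If $b=1$, take $d$ coincident squares. Otherwise take $\mathcal I(b,h,d)$.

Consider a $k$-bend route whose legs alternate between the axes. Number its legs consecutively, starting from 1 if the first is horizontal and from 2 if it is vertical. Every number is at most $h$, and leg $j$ is parallel to the axis of $B_j$.

The last leg ends outside $B_h$, so there is a first $j$ for which leg $j$ ends outside $B_j$. This leg starts inside $B_j$. It therefore covers one of the $2\ell_{j-1}\le4b^{j-1}$ cells adjacent to the two ends of $B_j$.

There are $b^{h-j}$ copies of $T_j$, so there are at most $4hb^{h-1}$ such cells in total. Each of the $db^h$ routes covers one of them. Hence some cell has density at least $db/(4h)$. ■

The same construction gives a bound without the factor $k+2$, even when only the average number of bends is limited.

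*Theorem 2:* For all integers $k\ge1$ and $n\ge d\ge1$, there is an instance with at most $n$ unit squares and $OPT_\infty=d$ in which every solution with at most $k$ bends per route on average has density at least $d\,(n/d)^{1/(4k)}/32$.

*Proof:* Let $g=\lfloor\log(n/d)/(4k)\rfloor$. If $g=0$, take $d$ coincident squares. Otherwise take $\mathcal I(2,4gk,d)$.

Consider the $2k$ values $i=0,2g,\dots,4gk-2g$. A route *skips* $i$ if it has no bend in $B_{i+2g}\setminus B_i$. On average a route skips at least $k$ values, so some $i$ is skipped by at least half of the routes. Each of these routes has a leg from inside $B_i$ to outside $B_{i+2g}$.

Within a copy of $T_{i+2g}$, the copies of $T_i$ form an aligned $2^g\times2^g$ array. They meet at most $2^{g+i+1}$ rows and at most as many columns. The leg must cover one of the at most $2^{g+i+3}$ cells at which these rows and columns leave the copy. The copy holds $d2^{i+2g}$ squares, so some cell has density at least $d2^{i+2g-1}/2^{g+i+3}=d2^{g-4}$. ■

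### B. Squares of Different Sizes

We describe the next instance with rational coordinates, to be scaled to integers at the end. Let $m=10k+12$, and take the frame $[-m-10,m+10]^2$. For each integer $i$ with $|i|\le m$, define a *wall box*
$$[i,i+1]\times[i+5,i+6]\ \ (i\text{ even}),\qquad [i,i+1]\times[i-5,i-4]\ \ (i\text{ odd}).$$
The instance $\mathcal J_0$ is empty. The instance $\mathcal J_h$ consists of the *central square* $[0,3]^2$ and a scaled copy of $\mathcal J_{h-1}$ in every wall box. It has at most $(2m+2)^h=(20k+26)^h$ squares, which are disjoint.

*Theorem 3:* For all $k\ge0$ and $n\ge1$, some instance with at most $n$ disjoint squares has $OPT_\infty\le2$ and $OPT_k\ge\lfloor\log n/\log(20k+26)\rfloor$.

*Proof:* We show that $\mathcal J_h$ has $OPT_\infty\le2$ and $OPT_k\ge h$, however fine the grid. Write a position of the central square as $[x,x+3]\times[y,y+3]$, and put $\delta=y-x$.

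Move the central square up and right alternately, one unit at a time, until $x=y=m+1$. On this staircase $0\le\delta\le1$. Overlapping a wall box requires $|\delta-5|<4$ or $|\delta+5|<4$, so the staircase overlaps none. Then move the square straight up to the top of the outermost frame. Do the same in every copy.

No two staircases overlap. No two final legs overlap either, because the wall boxes and the final leg of a copy have nonoverlapping horizontal projections. Thus the density is at most 2.

Now consider any $k$-bend route of the central square. Until $|\delta|$ first reaches 5, each leg travels less than 10, so $|x|,|y|\le m-2$. The border cannot be reached in this range, so $|\delta|=5$ does occur. At that moment $[x,x+2]$ contains an even and an odd integer of absolute value at most $m$. The square therefore contains an entire wall box.

Stop the routes of the copy in that wall box when they reach its border. By induction, they give density at least $h-1$ somewhere inside it. The central square adds one. ■

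## IV. The Algorithm

Throughout this section, $n\ge2$, $L=\lceil\log n\rceil$, $d=OPT_\infty$, and
$$A=\min\{2^{k+3},\ 2(L+2)^3\}.$$
Given a probability distribution $\mu$ on the cells of $R$, we call $\mu(B)$ the *weight* of $B$.

### A. Fences

*Lemma 1 (fence lemma):* Let $1/n\le t\le1$ and $\rho=t^{-1/(k+1)}$. For every $\mu$, there is a set $F$ of fewer than $A\rho/t$ cells with the following property. Every rectangle that has a route avoiding $F$ has a $k$-bend route in which each leg sweeps weight at most $t$.

*Proof:* Let $B=I\times J$ be a box. A set of its columns is a *$\tau$-net* if $\mu(X\times J)\le\tau$ for every interval $X\subseteq I$ containing none of them. Nets of rows are defined symmetrically. A $\tau$-net of size at most $\mu(B)/\tau$ can be found by *scanning*: accumulate weight column by column, and select the current column and reset the total whenever it exceeds $\tau$.

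**Construction.** For a box $B$, choose *marked* columns and rows as $t$-nets, by scanning. Also choose *cut* columns and rows as $\tau_B$-nets, where
$$\tau_B=\max\{t,\ \mu(B)/\rho\}.$$
The choice of cut lines is specified below. Let $F(B)$ consist of the cells of $B$ where a cut line crosses a perpendicular marked line.

If $\mu(B)>\rho t$, then $B$ has *children*. They are the maximal boxes $I'\times J\subseteq B$ without a cut column and the maximal boxes $I\times J'\subseteq B$ without a cut row. Each child has weight at most $\mu(B)/\rho$.

Let $F$ be the union of $F(B)$ over $R$ and all its descendants, together with the two end cells of every marked line of $R$. There are at most $4/t$ such end cells.

**Size.** If $B$ has at most $c$ cut lines in each direction, then $|F(B)|\le2c\mu(B)/t$. We give two ways to choose the cut lines, and use the one with the smaller bound.

The first is scanning, which gives $c\le\rho$. The children of $B$ have total weight at most $2\mu(B)$. A box of generation $k$ has weight at most $\rho^{-k}=\rho t$ and so has no children. Hence
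$$|F|\le2(2^{k+1}-1)\rho/t+4/t<2^{k+3}\rho/t.$$

For the second, build a binary tree of *canonical* column intervals, with all columns of $R$ at the root. If the columns of an interval have total weight greater than $t$ in $R$, remove a weighted median column. The two remaining intervals, each of at most half the weight, are its subintervals in the tree. The depth is at most $L$. Do the same for rows.

Suppose that $I$ and $J$ are canonical. As cut columns of $B=I\times J$, take the medians of all canonical $I''\subseteq I$ with $\mu(I''\times J)>\tau_B$. There are at most $\rho$ such intervals at each depth below $L$, so $c\le L\rho$. The maximal intervals left between these medians are canonical and have weight at most $\tau_B$ within $B$. Rows are treated likewise. Thus every descendant of $R$ is a product of canonical intervals. A cell lies in at most $(L+1)^2$ such products, so
$$|F|\le2L(L+1)^2\rho/t+4/t<2(L+2)^3\rho/t.$$

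**Straightening.** Call a position $X\times Y\subseteq B=I\times J$ *clear in $B$* if $\mu(X\times J)\le t$ or $\mu(I\times Y)\le t$. A position that is not clear meets both a marked column and a marked row.

*Claim.* Let $B$ be $R$ or a descendant, with $\mu(B)\le\rho^{j+1}t$ and $j\ge0$. Let $q_0,\dots,q_m$ be positions in $B$ that avoid $F$, each one unit step from the previous one. If $q_m$ is clear in $B$, then $q_0$ can reach some position clear in $B$ by at most $j$ legs inside $B$, each sweeping weight at most $t$.

We use induction on $j$. We may assume that $q_m$ is the first clear position and that $m\ge1$. Each of $q_0,\dots,q_{m-1}$ meets marked lines in both directions and avoids $F(B)$. Hence none of them meets a cut line. If $\mu(B)\le\rho t$, then $\tau_B=t$, which would make $q_0$ clear. So $j\ge1$ and $B$ has children.

The position $q_m$ meets no cut line either. Indeed, suppose that the last step is horizontal. Then $q_m$ has the same rows as $q_{m-1}$. These include no cut row and some marked row, so $q_m$ also meets no cut column. A vertical step is symmetric. Therefore the whole sequence lies in one maximal box $I'\times J'$ free of cut lines.

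Write $q_m=X^*\times Y^*$. By symmetry, assume that $\mu(X^*\times J)\le t$. Then $q_m$ is clear in the child $B'=I'\times J$, which has weight at most $\rho^jt$. By induction, at most $j-1$ legs inside $B'$, each of weight at most $t$, take $q_0$ to a position $X\times Y$ clear in $B'$. There are two cases.

1) If $\mu(X\times J)\le t$, this position is already clear in $B$.
2) Otherwise $\mu(I'\times Y)\le t$. One horizontal leg inside $I'\times Y$ leads to $X^*\times Y$, which is clear in $B$.

This proves the claim.

Finally, consider a route avoiding $F$. Its last position meets the border of $R$. That position is clear in $R$, since otherwise it would contain an end cell of a marked line. As $\mu(R)=\rho^{k+1}t$, the claim reaches a clear position in at most $k$ legs. One more leg, along the strip of weight at most $t$, reaches the border. ■

In this subsection and the next, the *cost* of a route is the sum of the weights of its swept boxes.

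*Lemma 2:* Suppose that $m$ rectangles have routes of maximum density at most $D$, where $1\le m\le nD$. For every $\mu$, one of them has a $k$-bend route of cost at most $(k+1)(AD/m)^{(k+1)/(k+2)}$.

*Proof:* Put $t=(AD/m)^{(k+1)/(k+2)}$. If $t\ge1$, any straight route will do. Otherwise $t\ge1/n$, and Lemma 1 gives a fence with $|F|<A\rho/t=m/D$. Fewer than $m$ of the given routes meet $F$, so one avoids it. ■

### B. Reweighting and Rounding

The following algorithm needs neither $d$ nor an unrestricted solution.

```
ALGORITHM BENDAPX(R, S, k):
  1. k ← min(k, L);  N ← 1 + ⌈log |R|⌉, where |R| counts the cells.
  2. Make N copies of every rectangle. Give every cell mass 1.
  3. while some copy is unrouted do
         Let μ be the normalized mass.
         Fix a cheapest k-bend route over all unrouted copies.
         Double the mass of every cell that it covers.
  4. For each rectangle independently, output the route
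     of a uniformly random one of its copies.
```

*Lemma 3:* BENDAPX can be implemented in time polynomial in the input length.

*Proof:* Extend the sides of all swept boxes chosen so far. Together with the sides of $R$, these lines form polynomially many tiles. The mass is constant on each tile and has $O(Nn)$ bits.

Call the horizontal coordinate of a position of $r$ *critical* if it equals that of $r$, or if a vertical side of the position lies on one of these lines. Suppose that some leg ends of a cheapest route have a noncritical horizontal coordinate. Shift all leg ends with that coordinate together. The route stays valid and its cost is affine in the shift, until the coordinate becomes critical or equals that of another leg end. One direction of shifting does not increase the cost, and it reduces the number of distinct noncritical coordinates.

The same argument applies vertically. So some cheapest route uses only critical coordinates. It is a shortest path with at most $k+1$ edges in a graph of polynomial size, and dynamic programming finds it. ■

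*Lemma 4:* Suppose that the rectangles draw $k$-bend routes independently, and that every cell has expected density at most $\lambda$. With probability at least $1/2$, the maximum density is at most $2\lambda+2\log((k+1)n)+3$.

*Proof:* Pad every route to $k+1$ legs, giving $K=(k+1)n$ swept boxes. For each route covering a densest cell, choose one of its boxes containing that cell. The lower left cell of the intersection of these boxes is also densest. It lies in the first column of one swept box and the bottom row of one swept box.

Fix one of the $K^2$ ordered pairs of leg indices, and condition on the at most two routes involved. This determines a cell. The number $Z$ of other routes covering it satisfies $E[2^Z]\le e^\lambda\le2^{2\lambda}$. By Markov's inequality,
$$\Pr[Z\ge2\lambda+2\log K+1]\le1/(2K^2).$$
A union bound over the pairs finishes the proof. ■

*Theorem 4:* For arbitrary rectangles and every $k\ge0$, BENDAPX runs in polynomial time. With probability at least $1/2$, its $k$-bend solution has density
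$$O\Big(\min\{(k+2)^22^k,\ \log^5n\}\cdot d\,(n/d)^{1/(k+2)}\Big).$$

*Proof:* First let $k\le L$. Any collection of copies has unrestricted routes of density at most $Nd$, so Lemma 2 applies in every iteration with $D=Nd$. The costs of the chosen routes sum to at most
$$\sum_{m=1}^{Nn}(k+1)\Big(\frac{ANd}{m}\Big)^{\frac{k+1}{k+2}}\le NU,\qquad U=(k+1)(k+2)\,A\,d\,(n/d)^{1/(k+2)}.$$

A route of cost $c$ multiplies the total mass by at most $1+c$. The final mass is therefore at most $|R|e^{NU}$. A cell covered by $\Delta$ copies has mass $2^\Delta$, so $\Delta\le N+2NU$.

Thus Lemma 4 applies to step 4 with $\lambda=1+2U$. Its logarithmic term is $O(U)$, because $\log n=O((k+2)n^{1/(k+2)})$. The density is $O(U)$, as required.

For $k>L$, use the bound for $L$ and note that $1\le(n/d)^{1/(L+2)}\le2$. ■

### C. Rectangles of Equal Size

For equal sizes, the polylogarithmic loss can be removed once $k$ is of order $\log n$. We begin with unit squares. In this subsection, the *cost* of a path is the sum of $\mu$ over its visits to cells.

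*Lemma 5:* Let $S$ consist of unit squares, and let $k=4L$. For every $\mu$, the squares have $k$-bend routes of total cost at most $130d$.

*Proof:* Extend $\mu$ by zero to the infinite grid. For a cell $z$ and $j\ge1$, consider paths from $z$ to the outside of $R$ with at most $j$ legs. Let $u_j(z)$ be their least cost when the first leg is horizontal, and $v_j(z)$ their least cost when it is vertical. Put $c_j=\min\{u_j,v_j\}$. Since zero legs are allowed,
$$\max\{u_{j+1},v_{j+1}\}\le c_j\le u_j.\tag{1}$$
For horizontal neighbors $z,z'$, changing the start of the first leg gives $|u_j(z)-u_j(z')|\le\mu(z)+\mu(z')$. The same holds for $v_j$ and vertical neighbors.

For $s>0$, let $E_j(s)$ consist of

- the pairs of horizontal neighbors of which exactly one has $u_j>s$, and
- the pairs of vertical neighbors of which exactly one has $v_{j+1}>s$.

Summing the bounds on neighboring differences gives
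$$\int_0^\infty|E_j(s)|\,ds\le4.\tag{2}$$

Fix $s\ge2/n$. Call a dyadic square of side $\sigma\le2^L$ *$j$-rich* if it contains at least $\sigma/4$ pairs of $E_j(s)$. The maximal $j$-rich squares are disjoint, so their sides sum to at most $4|E_j(s)|$. A square $Q$ of side $\sigma$ holds at most $4\sigma d$ members of $S$, since each of their routes meets the border of $Q\cap R$. Hence at most $16d|E_j(s)|$ members of $S$ lie in $j$-rich squares.

Let $p\in S$ satisfy $c_{k+1}(p)>s$. We show that $p$ lies in a $j$-rich square for at least $k/2$ values $j\in\{2,\dots,k\}$.

Let $f(z)$ be the least $j\ge1$ with $c_j(z)\le s$, or $\infty$ if there is none. Let $\{p\}=Q_0\subset\dots\subset Q_L$ be the dyadic squares containing $p$, and let $m_i$ be a median value of $f$ on $Q_i$. Then $m_0\ge k+2$. Fewer than $n/2\le2^{L-1}$ rows have weight greater than $s$, so $m_L=1$.

At least $k-1-2(L-1)\ge k/2$ values $j\in\{2,\dots,k\}$ have the property that neither $j$ nor $j+1$ occurs among $m_1,\dots,m_{L-1}$. For each such $j$, there is an $i$ with $m_{i-1}>j+1$ and $m_i<j$. Put $\sigma=2^i$. The two medians show the following.

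- At least $\sigma/2$ rows of $Q_i$ contain a cell with $f<j$. At such a cell $u_j\le s$, by (1).
- At least $\sigma/4$ columns of $Q_i$ contain a cell with $f>j+1$. At such a cell $v_{j+1}>s$.

If $Q_i$ were not $j$-rich, one of these rows and one of these columns would contain no pair of $E_j(s)$ inside $Q_i$. At their crossing we would have $u_j\le s<v_{j+1}$, contradicting (1).

It follows that, for every $s\ge2/n$,
$$\#\{p\in S:c_{k+1}(p)>s\}\le\frac2k\sum_{j=2}^k16d\,|E_j(s)|.$$
For smaller $s$, the count is at most $n$. Integrating over $s$ and using (2) gives
$$\sum_{p\in S}c_{k+1}(p)\le2+128d\le130d.$$
Stopping each path at the border of $R$ gives the required routes. ■

*Theorem 5:* Suppose that all rectangles have the same width and the same height, and let $k=4\lceil\log n\rceil$. Then $OPT_k=O(d+\log n)$. Moreover, there is a solution of density at most $1040d$ with at most $k$ bends per route on average.

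*Proof:* First consider unit squares. By Lemma 5 and LP duality, each square has a distribution over $k$-bend routes such that every cell receives at most $130d$ visits in expectation. Lemma 4 gives the first statement.

For the second, give every cell a horizontal node and a vertical node, each of capacity $130d$. Join neighboring horizontal nodes along rows, and neighboring vertical nodes along columns, at cost 0. Join the two nodes of each cell at cost 1. Each input square is a unit source attached to both nodes of its cell. The nodes of border cells lead to a sink.

The distributions define a feasible flow of cost at most $kn$. By the integrality of minimum-cost flow, there is an integral flow of no greater cost. Decomposing it into simple paths gives routes with at most $kn$ bends in total and density at most $260d$.

Now let the common size be $a\times a'$. Each position contains exactly one cell of the lattice $\Lambda=a\mathbb Z\times a'\mathbb Z$. Regard $\Lambda\cap R$ as a coarse grid, and replace each rectangle by its lattice cell. A route induces a coarse route that visits only cells covered by the original. So the coarse instance has unrestricted optimum at most $d$, and both statements apply to it.

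Stop each resulting coarse route at its first border contact, and prolong its last leg one step out of the coarse grid. A route of length zero simply takes one outward step. This increases neither the bends nor the maximum density. Move each rectangle by the corresponding lattice vectors until it meets the border of $R$.

If this route covers a cell $z$, the prolonged coarse route visits a lattice cell at horizontal distance less than $a$ and vertical distance less than $a'$ from $z$. There are at most four such cells. Hence the density grows by a factor of at most 4. ■

## V. Concluding Remarks

Theorems 1 and 4 determine the worst-case price of every fixed bend limit. It is $\Theta(\sqrt n)$ for the straight escapes of [1], $\Theta(n^{1/3})$ for one bend, $\Theta(n^{1/4})$ for two, and so on. They also show that $\Theta(\log n/\log\log n)$ bends are necessary and sufficient for a polylogarithmic ratio. These are worst-case statements about unweighted density. We have not measured the effect of bends on industrial instances.

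Two questions remain open. For arbitrary rectangles and $k=\lceil\log n\rceil$, the worst ratio lies between $\Omega(\log n/\log\log n)$ and $O(\log^5n)$. For equal sizes, we do not know whether the additive $\log n$ in Theorem 5 can be removed while limiting every route to $O(\log n)$ bends.
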